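# Only the Comparator Needs to Mix: Optimal Regret for Online Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the uniform mixing assumption can be removed from online Markov decision processes (MDPs) with adversarial costs. For any known MDP with $S$ states and $A$ actions, we give a polynomial-time algorithm whose $T$-round regret against each stationary policy $\pi$ is $O\big(\sqrt{\tau_\pi T\ln(SA\tau_\pi)}\big)$, where $\tau_\pi$ is the mixing time of that policy alone. The regret is also $O(\tau_\pi\sqrt{T\ln A})$, whatever the number of states. No mixing time is given to the algorithm, and other policies need not mix at all. We prove lower bounds that match up to constants, including the logarithmic price of adapting to $\tau_\pi$. The algorithm combines a linear relaxation of the set of fast-mixing policies with a master that learns the time scale. The same framework gives new guarantees for communicating MDPs and for switching comparators.

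## 1 Introduction

In an online MDP (Even-Dar et al., 2009), a learner controls a system with $S$ states, $A\ge2$ actions and a known transition kernel $P$ for $T$ rounds. Before play, an adversary fixes cost functions $\ell_1,\dots,\ell_T$ with values in $[0,1]$. In round $t$ the learner sees the state $s_t$, picks an action $a_t$, observes all of $\ell_t$, and moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. Its expected cost and its regret against a stationary, possibly randomized, policy $\pi$ are
$$\mathrm{Cost}=\mathbb E\sum_{t=1}^T\ell_t(s_t,a_t),\qquad \mathrm{Reg}(\pi)=\mathrm{Cost}-\mathbb E\sum_{t=1}^T\ell_t(s^\pi_t,a^\pi_t),$$
where $(s_t^\pi,a_t^\pi)$ is the trajectory of $\pi$ from the same initial state $s_1$.

The standard theory assumes *uniform mixing*: for a known $\tau$, one step of any policy shrinks the distance between two state distributions by a factor $e^{-1/\tau}$. Under this assumption, Even-Dar et al. (2009) prove regret $O(\tau^2\sqrt{T\ln A})$, and Neu et al. (2014) improve $\tau^2$ to $\tau^{3/2}$. Methods based on occupancy measures reach $\sqrt{\tau T\ln(SA)}$, up to logarithms of $T$ (Dick et al., 2014; Cardoso et al., 2019).

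The assumption is severe. It fails as soon as there are two states in which the learner can stay put. Even when it holds, the slowest policy determines the regret against every other policy. For stochastic costs, guarantees that depend only on the comparator's mixing time go back to Kearns and Singh (2002). To our knowledge, it has remained open whether the adversarial rates above hold in this form.

There are two obstacles. The first is that fast mixing is not a convex property. Take two states, with actions that select the next state. The policies "go to state 1" and "go to state 2" both mix in one step. The average of their stationary state-action distributions induces the policy "stay where you are", which never mixes. One can avoid averaging by treating each policy as an expert and switching rarely (Abbasi-Yadkori et al., 2013; Chandrasekaran and Tewari, 2023). Applied to all deterministic policies, this takes exponential time and costs a factor $\sqrt S$. The second obstacle is tuning: different comparators call for different learning rates, and trying a slow policy is expensive compared with the regret allowed against a fast one.

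Our first contribution overcomes both obstacles. Let $P_\pi$ be the state transition matrix of $\pi$, and define
$$\tau_\pi=\min\Big\{h\ge1:\ \max_{s,s'}\mathrm{TV}\big(P_\pi^h(s,\cdot),P_\pi^h(s',\cdot)\big)\le\tfrac12\Big\},\qquad \Gamma(\tau)=\min\{\ln(SA),\ \tau\ln A\}.$$
With no assumption on the MDP, a single polynomial-time algorithm guarantees
$$\mathrm{Reg}(\pi)=O\Big(\sqrt{\tau_\pi T\,\big(\Gamma(\tau_\pi)+\ln\tau_\pi\big)}\Big)\quad\text{for all $\pi$ with }\tau_\pi<\infty.\tag{1}$$
The main new tool is a polytope of *plans*. A plan describes a steady behavior together with a way to rejoin it from any state. Averaging preserves this ability, even though it destroys mixing.

Our second contribution is to show that (1) is tight. The term $\Gamma(\tau_\pi)$ is necessary even when the mixing time is known, and the term $\ln\tau_\pi$ is the price of competing at all time scales together. Table 1 lists these results and two further applications.

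**Table 1.** Overview of results, with constants omitted. Here $\Lambda=\ln(SAT)$.

| Comparator | Regret | Notes |
|---|---|---|
| $\tau_\pi\le\tau$, with $\tau$ known | $\sqrt{\tau T\,\Gamma(\tau)}$ | tight, Theorem 8(a) |
| every $\pi$ at once | $\sqrt{\tau_\pi T(\Gamma(\tau_\pi)+\ln\tau_\pi)}$ | Theorem 5; tight, Theorem 8 |
| any steady state, diameter $D$ | $D\sqrt{T\ln(SAD)}$ | same algorithm; needs one self-loop |
| policy $\pi_j$ on interval $I_j$ | $\sum_j\big(\sqrt{\tau_{\pi_j}\lvert I_j\rvert\Lambda}+\tau_{\pi_j}\Lambda\big)$ | cannot hold interval by interval |

The closest earlier guarantee of this kind that we know is due to Golowich et al. (2024). They study a different model, linear control on the simplex, and compete with the controllers that mix within a given time. Their regret is polynomial in that time and in the dimension.

**Notation.** $\mathrm{TV}$ is total variation distance, $e_s$ is the point mass at $s$, and $B_R(x,y)=R(x)-R(y)-\langle\nabla R(y),x-y\rangle$. The notation $O(\cdot)$ hides absolute constants only.

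For distributions $\mu,\mu'$, the operation $\mathrm{Couple}(v;\mu,\mu')$ returns $v$ with probability $\min\{1,\mu'(v)/\mu(v)\}$, and otherwise samples proportionally to $(\mu'-\mu)_+$. If $v\sim\mu$, the output $v'$ has law $\mu'$ and $\Pr[v'=i\ne v]=(\mu'(i)-\mu(i))_+$. In particular, $\Pr[v'\ne v]=\mathrm{TV}(\mu,\mu')$.

If $\tau_\pi<\infty$, then $\pi$ has a unique stationary state-action distribution $q_\pi$. After $h$ steps from any start, its law is within total variation $2^{-\lfloor h/\tau_\pi\rfloor}$ of $q_\pi$ (Levin and Peres, 2017, Chapter 4). Hence, when $\pi$ is run on an interval $I$ from any state,
$$\Big|\,\mathbb E\sum_{t\in I}\ell_t(s_t^\pi,a_t^\pi)-\sum_{t\in I}\langle q_\pi,\ell_t\rangle\Big|\le\min\{2\tau_\pi,|I|\}.\tag{2}$$

## 2 An Algorithmic Framework

The framework has three parts. A base learner proposes slowly changing plans at one time scale $H$. A tracker turns these plans into actions. A master decides which base learner to track. Proofs for this section are in Appendix A.

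### 2.1 Plans and how to follow them

An *$H$-step flow* is a sequence $f=(f_1,\dots,f_H)$ of nonnegative functions on state-action pairs such that
$$\sum_a f_{h+1}(s',a)=\sum_{s,a}f_h(s,a)P(s'\mid s,a)\qquad\text{for all $s'$ and }h<H.$$
Write $\mathrm{in}(f)=\sum_a f_1(\cdot,a)$ and $\mathrm{out}(f)=\sum_{s,a}f_H(s,a)P(\cdot\mid s,a)$. The state-action laws of any strategy form a flow, even if the strategy is randomized and uses the history.

To *execute* $f$ is to draw, at step $h$ in state $s$, an action proportionally to $f_h(s,\cdot)$. If $\mathrm{in}(f)=m\,e_s$ with $m>0$, then by induction executing $f$ from $s$ gives the law $f_h/m$ at step $h$, and the final state has law $\mathrm{out}(f)/m$.

An *$H$-plan* consists of a state distribution $\nu$ and an $H$-step flow $f^{v,s}$ for every pair of states $(v,s)$, subject to
$$\mathrm{in}(f^{v,s})=\nu(v)e_s,\qquad \sum_v\mathrm{out}(f^{v,v})=\nu,\qquad \big\|\mathrm{out}(f^{v,s})-\mathrm{out}(f^{v,v})\big\|_1\le\nu(v).\tag{3}$$
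Here $v$ is a reference state, where the learner is supposed to be, and $s$ is where it actually is. The second constraint says that the intended behavior preserves $\nu$. The third says that a learner in the wrong state can rejoin the intended behavior with probability at least $1/2$.

The *nominal flow* of a plan is $\sum_v f^{v,v}$. Each of its $H$ components is a probability vector. Let $\mathcal Q_H$ be the set of nominal flows. Because $f^{v,s}$ is scaled by $\nu(v)$, the constraints (3) form a linear system in $O(S^3AH)$ variables after adding slack variables. Thus $\mathcal Q_H$ is a polytope, possibly empty. We call a state-action distribution $q$ *$H$-joinable* if $(q,\dots,q)\in\mathcal Q_H$.

**Lemma 1.** *If $\tau_\pi\le H$, then $q_\pi$ is $H$-joinable.*

Now cut time into blocks of $H$ rounds, and suppose block $n$ has a plan $(\nu^n,(f^{n,v,s}))$ with nominal flow $q^n$. If round $t$ is step $h$ of block $n$, write $x_t=q^n_h$.

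> **Algorithm 1: Tracker.** Act arbitrarily until a block $n$ begins. Draw $v\sim\nu^n$, and repeat:
>
> 1. Let $s$ be the current state. Execute $f^{n,v,s}$ during block $n$, and let $s^+$ be the state reached.
> 2. Draw $v'=\mathrm{Couple}\big(s^+;\ \mathrm{out}(f^{n,v,s})/\nu^n(v),\ \mathrm{out}(f^{n,v,v})/\nu^n(v)\big)$.
> 3. Set $v\leftarrow\mathrm{Couple}(v';\nu^n,\nu^{n+1})$ and $n\leftarrow n+1$.

**Lemma 2.** *Suppose the plans are deterministic and $\mathrm{TV}(\nu^n,\nu^{n+1})\le\theta/2$ for all $n$. Start the tracker in any state at the first round of an interval $I$. In each round $t$ of the $(j+1)$-st block that it executes, the law of $(s_t,a_t)$ is within total variation $2^{-j}+\theta$ of $x_t$. Consequently,*
$$\mathbb E\sum_{t\in I}\ell_t(s_t,a_t)\le\sum_{t\in I}\big(\langle x_t,\ell_t\rangle+\theta\big)+3H.$$

This lemma replaces the uniform mixing assumption. The contraction now comes from the constraints that the learner imposes on its own plans.

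### 2.2 Learning a plan

The base learner is mirror descent on $\mathcal Q_H$ with a shifted entropy, a regularizer also used by Buchbinder et al. (2014). We choose the shift so that the number of states can drop out of the bound.

Let $J=\lceil\log_2(SA)\rceil$. Let $y_j$ be the state-action law in round $jH+1$ when all actions are uniformly random, and let $U$ be the uniform distribution on state-action pairs. Define
$$\rho=\big(\tfrac12+2^{-J-1}\big)U+\sum_{j=1}^J2^{-j-1}y_j,\qquad \phi(x)=\sum_i\big(x(i)+\rho(i)\big)\ln\Big(1+\frac{x(i)}{\rho(i)}\Big),$$
where $i$ ranges over state-action pairs. The regularizer is
$$R(q)=H\phi(q_1)+\sum_{h=1}^H\phi(q_h).$$
The extra weight on $q_1$ keeps $\nu^n$ stable.

For $\theta\in(0,1]$ and $\mathcal Q_H\ne\emptyset$, the learner $\mathrm{Base}(H,\theta)$ starts from any fixed plan. After block $n$, it collects the $H$ cost functions of that block into a vector $\ell^n$ and sets $F_n(q)=\theta\langle q,\ell^n\rangle+B_R(q,q^n)$. It then deterministically picks a plan whose nominal flow satisfies
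$$\max_{u\in\mathcal Q_H}\big\langle\nabla F_n(q^{n+1}),\,q^{n+1}-u\big\rangle\le H\theta^2/4.\tag{4}$$
Its plans depend only on past costs, and never on the trajectory.

**Lemma 3.** *$\mathrm{Base}(H,\theta)$ satisfies $\mathrm{TV}(\nu^n,\nu^{n+1})\le\theta/2$ for all $n$. For every interval $I$ and every $H$-joinable $q$,*
$$\sum_{t\in I}\langle x_t-q,\ell_t\rangle\le\frac{36H\,\Gamma(H)}{\theta}+\frac{\theta|I|}{2}+2H.$$
*Each update can be computed by solving $O(SAH/\theta^2)$ linear programs over the plans.*

### 2.3 Learning the time scale

By Lemma 2, each base learner is an expert that charges a fee $3H$ whenever we start following it. The fees vary widely, and the regret against a cheap expert must not depend on the expensive ones.

We use one learning rate per expert, as in Bubeck et al. (2017). From Chen et al. (2021) we take the technique of adding a correction, proportional to the learning rate, that cancels a term averaged over the master's own weights. Here the canceled term is the expected fee. We linearize the update in the manner of Prod (Cesa-Bianchi et al., 2007), add fixed share (Herbster and Warmuth, 1998), and sample lazily (Blum and Burch, 2000; Geulen et al., 2010). See Daniely and Mansour (2019) for related combiners with a single switching cost.

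> **Algorithm 2: Master.** The input is a finite set $\mathcal E$ of learners $\mathrm{Base}(H_k,\theta_k)$ and a positive prior $p_1$ on $\mathcal E$. Run all of them in the background, and write $x_t^k$ for their nominal distributions. Set $\eta_k=\theta_k/(9H_k)$ and $\alpha=1/(2T)$, and draw $\kappa_1\sim p_1$. For $t=1,\dots,T$:
>
> 1. If $t=1$ or $\kappa_t\ne\kappa_{t-1}$, start a new tracker for learner $\kappa_t$. Play the current tracker's action.
> 2. Observe $\ell_t$ and set
> $$z_{t,k}=\langle x_t^k,\ell_t\rangle+2\theta_k,\qquad \lambda_t=\frac{\sum_k\eta_kp_{t,k}z_{t,k}}{\sum_k\eta_kp_{t,k}}.$$
> 3. Set $\tilde p_{t+1,k}=p_{t,k}\big(1+\eta_k(\lambda_t-z_{t,k})\big)$ and $p_{t+1}=(1-\alpha)\tilde p_{t+1}+\alpha p_1$.
> 4. Draw $\kappa_{t+1}=\mathrm{Couple}(\kappa_t;p_t,p_{t+1})$.
>
> If $\mathcal E$ is empty, act arbitrarily.

Half of the correction $2\theta_k$ pays for the tracking error. The other half pays the expected fees.

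**Theorem 4.** *Let $W=\sum_kp_{1,k}H_k/\theta_k$. For every partition of the rounds into intervals $I_1,\dots,I_M$, with first rounds $t_1,\dots,t_M$, and all $k_1,\dots,k_M\in\mathcal E$, Algorithm 2 satisfies*
$$\mathrm{Cost}\le\sum_{j=1}^M\Bigg(\sum_{t\in I_j}\langle x_t^{k_j},\ell_t\rangle+3\theta_{k_j}|I_j|+\frac{9H_{k_j}}{\theta_{k_j}}\ln\frac{e}{p_{t_j,k_j}}\Bigg)+18W.$$

## 3 Applications to Online MDPs

We now choose the base learners and the prior. Complete proofs are in Appendix B.

### 3.1 Adapting to the mixing time

For $k\ge0$, let
$$H_k=2^k,\qquad \Gamma_k=\Gamma(H_k)+\ln H_k,\qquad \theta_k=\sqrt{H_k\Gamma_k/T}.$$

**Theorem 5.** *Run Algorithm 2 with $\mathcal E=\{k:\theta_k\le1,\ \mathcal Q_{H_k}\ne\emptyset\}$ and $p_{1,k}\propto2^{-k}$. In any MDP, for every $k\ge0$ and every $H_k$-joinable $q$,*
$$\mathrm{Cost}-\sum_{t=1}^T\langle q,\ell_t\rangle=O\big(\sqrt{H_kT\,\Gamma_k}\big).\tag{5}$$
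*In particular, (1) holds. The running time is polynomial in $T$ and the size of the MDP.*

*Proof sketch.* Apply Theorem 4 with one interval, and then Lemma 3. The prior decays fast enough that $W$ is dominated by the smallest available scale. It also decays slowly enough that $\ln(1/p_{1,k})\le\ln(2H_k)$. Lemma 1 and (2) turn (5) into (1). ∎

**Implication 1: uniform mixing can be dropped at no cost.** Suppose we only want to compete with policies that mix within a given time $\tau$. It suffices to track one base learner, with $H=\tau$ and $\theta=\min\{1,\sqrt{\tau\Gamma(\tau)/T}\}$. Lemmas 1–3 and (2) give regret $O(\sqrt{\tau T\,\Gamma(\tau)})$. This is at least as good as each of the uniform-mixing bounds quoted in Section 1.

**Implication 2: regret independent of the number of states.** Since $\Gamma(\tau)+\ln\tau\le2\tau\ln A$, Theorem 5 gives $\mathrm{Reg}(\pi)=O(\tau_\pi\sqrt{T\ln A})$. This improves the factor $\tau^{3/2}$ of Neu et al. (2014) even when mixing is uniform.

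**Full information is needed.** A bandit problem with switching costs is an MDP whose state is the previous action, and its constant policies have $\tau_\pi=1$. Its minimax regret is $T^{2/3}$ up to logarithms (Dekel et al., 2014). So (1) cannot hold under bandit feedback.

### 3.2 Adapting to the diameter

A distribution can be joinable even if its policy mixes slowly or not at all, because the learner may rejoin it using other actions. Call $q$ a *steady state* if it is a stationary state-action distribution of some policy. Let $D\ge1$ be an integer such that every state can be reached from every other in at most $D$ expected steps.

**Corollary 6.** *Suppose also that some state has an action that stays there with probability one. Without knowing $D$, the algorithm of Theorem 5 satisfies, for every steady state $q$,*
$$\mathrm{Cost}-\sum_{t=1}^T\langle q,\ell_t\rangle=O\big(D\sqrt{T\ln(SAD)}\big).$$
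*Hence $\mathrm{Reg}(\pi)=O\big(D\sqrt{T\ln(SAD)}+\tau_\pi\big)$ holds in addition to (1).*

The self-loop condition and the pursuit strategy in the proof are adapted from Chandrasekaran and Tewari (2023). For stochastic transitions, their $\sqrt T$ bounds grow polynomially with $S$. Their algorithms either enumerate policies, or need an optimization oracle and a well-spread initial distribution. Our algorithm is efficient and its regret depends on $S$ only logarithmically. The benchmarks differ, however: they compete with the finite-horizon cost of every deterministic policy, with no additive $\tau_\pi$.

### 3.3 Adapting to a sequence of policies

Next, let the comparator run policy $\pi_j$ on interval $I_j$, where $I_1,\dots,I_M$ is an unknown partition of the rounds. Assume $T\ge4$. Let $\mathcal E$ contain $\mathrm{Base}(H,\theta)$ for all powers of two $H\in[1,T]$ and $\theta\in[1/T,1]$ with $\mathcal Q_H\ne\emptyset$.

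**Theorem 7.** *With this set and the prior $p_{1,k}\propto(\theta_k/H_k)^2$, the regret of Algorithm 2 against every such comparator is*
$$O\Bigg(\sum_{j=1}^M\Big(\sqrt{\tau_{\pi_j}|I_j|\Lambda}+\tau_{\pi_j}\Lambda\Big)\Bigg),\qquad\Lambda=\ln(SAT).$$

Zhao et al. (2022) obtain bounds against changing policies under uniform mixing. In Theorem 7, each interval pays only for the mixing time of its own policy. The squared prior and the telescoping across intervals follow Chen et al. (2021).

## 4 Lower Bounds

The next theorem accounts for both terms in (1). Proofs for this section are in Appendix C.

**Theorem 8.** *There are absolute constants $c,\tau_0>0$ such that the following hold whenever $T$ is large enough in terms of the other parameters.*

*(a) For all integers $S\ge A\ge3$ and $\tau\ge3$, there is an MDP with $S$ states and $A$ actions with this property. For every learner, some cost sequence and some policy with $\tau_\pi\le\tau$ give $\mathrm{Reg}(\pi)\ge c\sqrt{\tau T\,\Gamma(\tau)}$.*

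*(b) For every integer $\tau\ge\tau_0$, there is an MDP with two states and two actions, and policies with $\tau_{\pi_0}=1$ and $\tau_{\pi_1}\le\tau$, with this property. Any learner that has $\mathrm{Reg}(\pi_0)\le\tau^{1/4}\sqrt T$ on all cost sequences has $\mathrm{Reg}(\pi_1)\ge c\sqrt{\tau T\ln\tau}$ on some cost sequence.*

Part (a) uses costs that are constant on blocks, as in lower bounds for experts with switching costs (Geulen et al., 2010; Altschuler and Talwar, 2018). Part (b) is a trade-off of the kind studied by Even-Dar et al. (2008).

**No guarantee for individual intervals.** Theorem 7 bounds a sum over intervals, and its terms cannot be guaranteed separately. Let $\mathrm{Reg}_I(\pi)$ be the regret with both sums restricted to $I$.

**Proposition 9.** *There is an absolute constant $C$ with the following property. For every integer $\beta\ge1$ and every $T\ge C\beta^4$, there is an MDP with two states and two actions in which no learner guarantees $\mathrm{Reg}_I(\pi)\le\beta\sqrt{\tau_\pi|I|}$ for all intervals $I$ and policies $\pi$.*

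So an interval bound must lose a factor of order $T^{1/4}$. Chen et al. (2021) discuss a similar gap between switching and interval regret for second-order expert bounds.

## 5 Discussions and Open Problems

Our results concern expected regret, a known kernel, and costs fixed before play. We leave two questions. First, the tracker uses $P$ both to form plans and to couple the reference state with the real one. We do not know the optimal dependence on $\tau_\pi$ when $P$ must be learned. Second, Corollary 6 loses a factor $D$ because the pursuit takes order $D^2$ steps. We do not know whether $\sqrt D$ is attainable while keeping the logarithmic dependence on $S$.

## A Omitted Details for Section 2

### A.1 Proof of Lemma 1

Let $\nu$ be the stationary state distribution of $\pi$. Let $f^{v,s}$ be $\nu(v)$ times the flow of $\pi$ started at $s$. The first constraint in (3) is immediate, and the second is $\nu P_\pi^H=\nu$. The third holds because any two rows of $P_\pi^H$ are within total variation $1/2$ when $H\ge\tau_\pi$. The nominal flow is that of $\pi$ started from $\nu$, which is $(q_\pi,\dots,q_\pi)$. ∎

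### A.2 Proof of Lemma 2

We first show by induction that $v\sim\nu^n$ at the start of each executed block $n$. In particular, $\nu^n(v)>0$ almost surely. The claim holds for the first block by construction. Given $(v,s)$, the state $s^+$ has law $\mathrm{out}(f^{n,v,s})/\nu^n(v)$, so $v'$ has law $\mathrm{out}(f^{n,v,v})/\nu^n(v)$. Averaging over $v\sim\nu^n$ and using the second constraint in (3) gives $v'\sim\nu^n$. Step 3 then produces the law $\nu^{n+1}$.

Let $\varepsilon_j$ be the probability that $v\ne s$ at the start of the $(j+1)$-st executed block. If $v=s$, then $v'=s^+$. Otherwise, the third constraint in (3) gives $\Pr[v'\ne s^+\mid v,s]\le1/2$. Step 3 changes the reference state with probability at most $\theta/2$. Hence $\varepsilon_{j+1}\le\varepsilon_j/2+\theta/2$, and so $\varepsilon_j\le2^{-j}+\theta$.

Let $t$ be step $h$ of this block, whose index is $n$. For any $[0,1]$-valued function $g$,
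$$\mathbb E\,g(s_t,a_t)\le\varepsilon_j+\sum_{w:\,\nu^n(w)>0}\Pr[v=s=w]\,\frac{\langle f_h^{n,w,w},g\rangle}{\nu^n(w)}\le\varepsilon_j+\langle x_t,g\rangle.$$
This is the claimed total variation bound. Finally, fewer than $H$ rounds precede the first executed block, and $\sum_{j\ge0}H2^{-j}=2H$. ∎

### A.3 Proof of Lemma 3

**Properties of the regularizer.** The vector $\rho$ is a distribution with entries at least $1/(2SA)$. For distributions $x,y$,
$$B_\phi(x,y)=\sum_i\big(x(i)+\rho(i)\big)\ln\frac{x(i)+\rho(i)}{y(i)+\rho(i)}=2\,\mathrm{KL}\Big(\frac{x+\rho}2\,\Big\|\,\frac{y+\rho}2\Big).$$
Pinsker's inequality and $y\ge0$ therefore give
$$\mathrm{TV}(x,y)^2\le B_\phi(x,y)\le\phi(x).\tag{6}$$

**Every $H$-joinable $q$ has $\phi(q)\le18\,\Gamma(H)$.** Let $r=q/\rho$, so that $r\le2SA$. Then $\phi(q)\le2\ln(1+2SA)\le6\ln(SA)$. It remains to prove $\phi(q)\le18H\ln A$.

Run the tracker from round 1, using in every block the same plan with nominal flow $(q,\dots,q)$. Let $\mu_j$ be its state-action law in round $jH+1$. Lemma 2 with $\theta=0$ gives $\mathrm{TV}(\mu_j,q)\le2^{-j}$. A path of $jH+1$ state-action pairs is at most $A^{jH+1}$ times as likely under any strategy as under uniform actions. So for $1\le j\le J$,
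$$\mu_j\le A^{2jH}y_j\le2^{j+1}A^{2jH}\rho.$$
Put $K=8A^{2H}$ and $E_j=\{i:r(i)>K^j\}$. Markov's inequality gives $\rho(E_j)\le K^{-j}$. Thus, for $1\le j\le J$,
$$q(E_j)\le2^{-j}+2^{j+1}8^{-j}\le2^{1-j}.$$
For $j>J$ the set $E_j$ is empty, since $K^j\ge2SA$. Pointwise, $\ln(1+r)\le\ln2+(1+\sum_{j\ge1}\mathbf 1_{E_j})\ln K$. Also $\sum_i\rho(i)\ln(1+r(i))\le\sum_i q(i)=1$. Hence
$$\phi(q)\le1+\ln2+3\ln K=1+10\ln2+6H\ln A\le18H\ln A.$$

**Stability.** By the three-point identity for Bregman divergences, (4) says that for all $u\in\mathcal Q_H$,
$$\theta\langle q^{n+1}-u,\ell^n\rangle\le B_R(u,q^n)-B_R(u,q^{n+1})-B_R(q^{n+1},q^n)+H\theta^2/4.\tag{7}$$
Let $\delta_h=\mathrm{TV}(q_h^n,q_h^{n+1})$. Then $\langle q^n-q^{n+1},\ell^n\rangle\le\sum_h\delta_h$. By (6), both divergences between $q^n$ and $q^{n+1}$ are at least $H\delta_1^2+\sum_h\delta_h^2$. Taking $u=q^n$ in (7) yields
$$2H\delta_1^2\le\sum_h(\theta\delta_h-2\delta_h^2)+H\theta^2/4\le3H\theta^2/8.$$
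So $\delta_1\le\theta/2$. Since $\nu^n$ is the state marginal of $q_1^n$, this proves $\mathrm{TV}(\nu^n,\nu^{n+1})\le\theta/2$.

**Regret.** Take $u=(q,\dots,q)$ and add $\theta\langle q^n-q^{n+1},\ell^n\rangle$ to both sides of (7). Using $\theta\delta_h-\delta_h^2\le\theta^2/4$, we get
$$\theta\langle q^n-u,\ell^n\rangle\le B_R(u,q^n)-B_R(u,q^{n+1})+H\theta^2/2.$$
Sum this over the complete blocks inside $I$, of which there are at most $|I|/H$. By (6), $B_R(u,q^n)\le2H\phi(q)\le36H\,\Gamma(H)$ for every $n$. The remaining rounds of $I$ contribute at most $2H$ to the regret. This gives the stated bound.

**Computation.** Consider a convex function with $G$-Lipschitz gradient on a compact convex set of diameter $\Delta$. The Frank–Wolfe method finds a feasible point with duality gap at most $\varepsilon$ using $O(1+G\Delta^2/\varepsilon)$ linear minimizations (Jaggi, 2013, Theorem 2). The duality gap of $F_n$ is the left side of (4). The Hessian of $F_n$ is diagonal with entries at most $2SA(H+1)$, and $\Delta^2\le2H$. So $O(SAH/\theta^2)$ linear programs suffice. Each returns a plan, and convex combinations of plans are plans, so the method also returns a plan for $q^{n+1}$. ∎

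### A.4 Proof of Theorem 4

Both $z_{t,k}$ and $\lambda_t$ lie in $[0,3]$, so $|\eta_k(\lambda_t-z_{t,k})|\le3\eta_k\le1/3$. By the choice of $\lambda_t$, the vector $\tilde p_{t+1}$ is then a positive distribution.

**Paying the fees.** All plans and weights are deterministic functions of the costs. The sequence $(\kappa_t)$ uses only the master's own randomness, and $\kappa_t\sim p_t$. Condition on this sequence, apply Lemma 2 to each maximal interval on which it is constant, and take expectations:
$$\mathrm{Cost}\le\sum_{t,k}p_{t,k}\big(\langle x_t^k,\ell_t\rangle+\theta_k\big)+\sum_k3H_k\Big(p_{1,k}+\sum_{t<T}(p_{t+1,k}-p_{t,k})_+\Big).$$
We have $(p_{t+1,k}-p_{t,k})_+\le3\eta_kp_{t,k}+\alpha p_{1,k}$. Also $9H_k\eta_k=\theta_k$ and $\sum_kH_kp_{1,k}\le W$. Therefore
$$\mathrm{Cost}\le\sum_t\langle p_t,z_t\rangle+\tfrac92W.\tag{8}$$

**Telescoping over all rounds.** Let $\Phi_t=\sum_kp_{t,k}/\eta_k$, so that $\Phi_1=9W$. The update gives
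$$\langle p_t,z_t\rangle-\lambda_t=\Phi_t-\sum_k\frac{\tilde p_{t+1,k}}{\eta_k}\le\Phi_t-\Phi_{t+1}+\alpha\Phi_1.$$
Summing over $t$,
$$\sum_t\langle p_t,z_t\rangle\le\sum_t\lambda_t+\tfrac{27}2W.\tag{9}$$

**Comparing with one learner.** Use $y\le\ln(1+y)+y^2$ for $|y|\le1/3$, and $-\ln(1-\alpha)\le1/T$. For every $k$,
$$\lambda_t-z_{t,k}\le\frac1{\eta_k}\ln\frac{\tilde p_{t+1,k}}{p_{t,k}}+9\eta_k\le\frac1{\eta_k}\Big(\ln\frac{p_{t+1,k}}{p_{t,k}}+\frac1T\Big)+\theta_k.$$
Summing over $I_j$ with $k=k_j$ gives
$$\sum_{t\in I_j}\lambda_t\le\sum_{t\in I_j}\langle x_t^{k_j},\ell_t\rangle+3\theta_{k_j}|I_j|+\frac1{\eta_{k_j}}\ln\frac e{p_{t_j,k_j}}.$$
Sum over $j$ and combine with (8) and (9). ∎

## B Omitted Details for Section 3

### B.1 Proof of Theorem 5

Let $q$ be $H_k$-joinable. If $\theta_k>1$, then $\sqrt{H_kT\Gamma_k}>T$ and (5) is trivial. Otherwise $k\in\mathcal E$. Let $k_0=\min\mathcal E\le k$. For all $i\in\mathcal E$,
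$$2^{-i-1}\le p_{1,i}\le2^{k_0-i},\qquad\Gamma_i\ge\ln(2H_i)\ge\ln2.$$
Hence $\ln(e/p_{1,k})=O(\Gamma_k)$, and
$$W\le\sqrt{T/\ln2}\,\sum_{i\ge k_0}2^{k_0-i/2}=O\big(\sqrt{H_kT}\big).$$
Theorem 4 with $M=1$ and Lemma 3 now give
$$\mathrm{Cost}-\sum_t\langle q,\ell_t\rangle=O\Big(\frac{H_k\Gamma_k}{\theta_k}+\theta_kT+\sqrt{H_kT}\Big),$$
which is (5).

Given $\pi$, choose $k$ with $\tau_\pi\le H_k<2\tau_\pi$. Then $q_\pi$ is $H_k$-joinable by Lemma 1, and $\Gamma_k=O(\Gamma(\tau_\pi)+\ln\tau_\pi)$. By (2), passing from (5) to $\mathrm{Reg}(\pi)$ adds at most $\min\{2\tau_\pi,T\}\le\sqrt{2\tau_\pi T}$. This proves (1).

There are $O(\ln(2T))$ scales, each with $H_k=O(T)$ and $\theta_k^{-2}=O(T)$. Testing $\mathcal Q_{H_k}\ne\emptyset$ and finding an initial plan take one linear program. The running time then follows from Lemma 3. ∎

### B.2 Proof of Corollary 6

By (5) and (2), it suffices to show that every steady state $q$ is $H$-joinable for all $H\ge32D^2$. Let $\pi$ be its policy and $\nu$ its state marginal. Let $s^\circ$ be the state with a self-loop.

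Take $f^{v,v}$ to be $\nu(v)$ times the flow of $\pi$ from $v$. This satisfies the second constraint in (3) and gives the nominal flow $(q,\dots,q)$. For $s\ne v$, take $f^{v,s}$ to be $\nu(v)$ times the flow of the following strategy, started at $s$.

The strategy simulates a copy of the chain $P_\pi$ started at $v$, and works in phases of $4D$ steps. At the start of a phase, it simulates the copy to the end of that phase. Let $w$ be the copy's final state.

1. During the first $2D$ steps, it heads for $s^\circ$ and waits there. By Markov's inequality, it arrives with probability at least $1/2$. If it does not, it acts arbitrarily for the rest of the phase.
2. Some strategy reaches $w$ from $s^\circ$ in fewer than $2D$ steps with probability at least $1/2$. So for some $j\in\{0,\dots,2D-1\}$, that strategy is at $w$ after exactly $j$ steps with probability at least $1/(4D)$. Our strategy waits $2D-j$ steps and then runs it for $j$ steps.

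If the phase ends at $w$, the strategy follows $\pi$ from then on, and we let the copy coincide with the real trajectory. The copy remains a Markov chain with kernel $P_\pi$, because nothing beyond the end of the phase had been simulated. If $8D$ phases fail, the strategy acts arbitrarily and the copy continues independently.

Given the past, each phase succeeds with probability at least $1/(8D)$. So after $H\ge32D^2$ steps, the real state and the copy differ with probability at most $(1-1/(8D))^{8D}<1/2$. This is the third constraint in (3). ∎

### B.3 Proof of Theorem 7

Let $H^{(j)}$ be the power of two in $[\tau_{\pi_j},2\tau_{\pi_j})$. If some $H^{(j)}>T$, the bound is trivial. Otherwise, let $\theta^{(j)}$ be the largest power of two not exceeding $\min\{1,\sqrt{H^{(j)}\Lambda/|I_j|}\}$. Then $\theta^{(j)}\ge1/(2\sqrt T)\ge1/T$. By Lemma 1, $\mathrm{Base}(H^{(j)},\theta^{(j)})$ belongs to $\mathcal E$.

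Let $H_{\min}\le H^{(1)}$ be the smallest scale in $\mathcal E$. Summing geometric series,
$$W=\frac{\sum_k\theta_k/H_k}{\sum_k(\theta_k/H_k)^2}\le\frac{4/H_{\min}}{1/H_{\min}^2}=4H_{\min}.$$
Moreover, $p_{t,k}\ge\alpha p_{1,k}\ge1/(4T^5)$, so $\ln(e/p_{t,k})=O(\Lambda)$. By Theorem 4, Lemma 3 and (2), the regret is
$$O\Big(\sum_j\Big(\frac{H^{(j)}\Lambda}{\theta^{(j)}}+\theta^{(j)}|I_j|\Big)\Big).$$
Substituting $\theta^{(j)}$ gives the theorem. ∎

## C Omitted Details for Section 4

### C.1 The hard MDP

Fix integers $A\ge2$ and $1\le d\le L$. The actions are $0,\dots,A-1$. The states are the words of length at most $d$ over $\{1,\dots,A-1\}$. The empty word is the *root* and is the initial state. The $N=(A-1)^d$ words of length $d$ are *leaves*.

Action $0$ always leads to the root. A nonzero action $a$ works as follows.

- At a word of length less than $d-1$, it appends $a$.
- At a word of length $d-1$, it appends $a$ with probability $1/(2L)$ and otherwise stays. We call this an *attempt*.
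- At a leaf, it stays.

The policy $\pi_0$ always plays $0$, so $\tau_{\pi_0}=1$. For a leaf $i$, the policy $\pi_i$ plays the next letter of $i$ at proper prefixes of $i$, stays at $i$, and plays $0$ elsewhere. From any state, it is at $i$ after $d+2L$ steps with probability at least $1-1/e$. Hence $\tau_{\pi_i}\le3L$. From the root, it spends at most $3L$ expected rounds away from $i$. These facts remain true if we add dummy states that always lead to the root.

### C.2 Proof of Theorem 8

Let $L=\lfloor\tau/3\rfloor$ and $m=\lfloor T/L\rfloor$. Cut the first $mL$ rounds into $m$ blocks, and let every cost after round $mL$ be $1/2$. Given signs $\sigma_{n,i}\in\{\pm1\}$, the costs in block $n$ are:

- $(1-\sigma_{n,i})/2$ for any action at leaf $i$;
- $1/2$ for action $0$ at the root;
- $1$ for everything else.

Fix a learner. Let $w_{n,i}$ be the probability that it is at leaf $i$ in the first round of block $n$, and put $G(\sigma)=\sum_{n,i}w_{n,i}\sigma_{n,i}$. The number $w_{n,i}$ depends only on the signs of earlier blocks. We claim that, for every $\sigma$,
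$$\mathrm{Cost}\ge T/2-LG(\sigma)/2.\tag{10}$$

To see this, consider the first $mL$ rounds, and define the gain of a round as $1/2$ minus its cost. An attempt gains $-1/2$, and any other round away from the leaves gains at most $0$. Call a maximal run of rounds at a leaf $i$ a *visit*. Compare its gain with the sum of $L\sigma_{n,i}/2$ over the blocks $n$ that begin during the visit. The two sums differ in at most $L$ rounds at each end, so they differ by at most $L$. Therefore
$$T/2-\mathrm{Cost}\le LG(\sigma)/2+L\,\mathbb E[\#\text{visits}]-\tfrac12\mathbb E[\#\text{attempts}].$$
Every visit follows a successful attempt, so $\mathbb E[\#\text{visits}]\le\mathbb E[\#\text{attempts}]/(2L)$. This proves (10).

The cost of $\pi_0$ is $T/2$. The expected cost of $\pi_i$ is at most $T/2-\frac L2\sum_n\sigma_{n,i}+3L$. Hence
$$\mathrm{Reg}(\pi_0)\ge-\frac L2G,\qquad\mathrm{Reg}(\pi_i)\ge\frac L2\Big(\sum_n\sigma_{n,i}-G\Big)-3L.\tag{11}$$

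**Part (a).** Take the largest $d\le L$ for which the tree has at most $S$ states, and pad it with dummy states. Such a $d$ exists because $d=1$ needs $A$ states. If $d=L$, then $\ln N=\Omega(\tau\ln A)$. Otherwise $S<2(A-1)^{d+1}\le N^3$, so $\ln N\ge\frac16\ln(SA)$. In both cases, $\ln N=\Omega(\Gamma(\tau))$.

Draw all signs independently and uniformly. Then $\mathbb EG=0$. As $m\to\infty$, the quantity $m^{-1/2}\,\mathbb E\max_i\sum_n\sigma_{n,i}$ converges to the expected maximum of $N$ independent standard Gaussians, which is $\Omega(\sqrt{\ln N})$ (Cesa-Bianchi and Lugosi, 2006, Lemmas A.11 and A.12). By (11), for large $T$,
$$\mathbb E\max_i\mathrm{Reg}(\pi_i)=\Omega\big(L\sqrt{m\ln N}\big)=\Omega\big(\sqrt{\tau T\,\Gamma(\tau)}\big).$$
Some fixed choice of signs attains at least this value.

**Part (b).** Take $A=2$ and $d=1$, so there is one leaf. Write $\pi_1$ for its policy and $\sigma_n$ for its signs, and draw the signs independently and uniformly. We have $\tau\le5L$ and $T\le2mL$. The hypothesis and (11) therefore give $G\ge-5L^{-1/4}\sqrt m$ for every $\sigma$. Since $\mathbb EG=0$, Markov's inequality applied to $G+5L^{-1/4}\sqrt m$ yields
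$$\Pr[G\ge\sqrt m]\le5L^{-1/4}.$$

Let $\zeta=\frac12\sqrt{\ln L}$. As $m\to\infty$, the probability $\Pr[\sum_n\sigma_n\ge\zeta\sqrt m]$ converges to the standard Gaussian tail at $\zeta$. This tail is $L^{-1/8-o(1)}$ as $L\to\infty$. Choose $\tau_0$ so that it exceeds $5L^{-1/4}$ and $\zeta\ge2$ whenever $\tau\ge\tau_0$. For large $T$, some $\sigma$ then has both $\sum_n\sigma_n\ge\zeta\sqrt m$ and $G<\sqrt m$. By (11),
$$\mathrm{Reg}(\pi_1)\ge\frac L2(\zeta-1)\sqrt m-3L=\Omega\big(\sqrt{\tau T\ln\tau}\big).\qquad∎$$

### C.3 Proof of Proposition 9

Use the MDP of Section C.1 with $A=2$, $d=1$ and $L=9w$, where $w=4\beta^2$. Cut time into periods of $L$ rounds. In the first $w$ rounds of a period, the leaf costs $1$ and the root costs $0$. In the other $8w$ rounds, these costs are reversed.

Suppose the guarantee holds. Apply it to $\pi_0$ on the first $w$ rounds of a period. The learner spends at most $\beta\sqrt w=w/2$ of them at the leaf in expectation. So in one of them it is at the root with probability at least $1/2$. It leaves the root with probability at most $1/(2L)$ per round. In each later round of the period, it is therefore at the root with probability at least $\frac12(1-\frac1{2L})^L\ge\frac14$.

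The learner thus pays at least $2w$ per period in expectation. The policy $\pi_1$ pays at most $w$ per period, plus at most $2L$ in expectation before it reaches the leaf. Applying the guarantee to $\pi_1$ on the first $m=\lfloor T/L\rfloor$ periods gives
$$mw-2L\le\beta\sqrt{3L\cdot mL},\qquad\text{that is,}\qquad m-18\le9\sqrt3\,\beta\sqrt m.$$
This forces $m=O(\beta^2)$, and hence $T=O(\beta^4)$. ∎
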